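# Interpolation Functions for Filtering on Stiefel Manifolds: the Exact Order of the Error without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** To filter an angular velocity from sampled observations on a Stiefel manifold, one replaces the stochastic integral in the likelihood by a Riemann sum built from an interpolation function. Boulanger, Said, Le Bihan and Manton gave sufficient conditions on a $C^2$ interpolation function for this sum to converge in mean square. This paper determines the mean square error, up to constant factors, for every square integrable interpolation function, and so obtains a necessary and sufficient condition for convergence. The result holds on any closed connected Riemannian manifold, for a linear Gaussian signal with nondegenerate noise and an initial observation whose density is bounded above and below. The expected relative entropy between the exact and approximate posterior laws is shown to have the same order. Finally, on $V_{n,k}$ with $n\ge3$, linear interpolation of samples taken with small period $\delta$ and rounded by a regular quantizer of small resolution $\varepsilon$ has an error of exact order $\delta+\varepsilon^2\log(2+\varepsilon^2/\delta)$.

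## I. Introduction

Attitude sensors often report only some axes of a rotating body, so that its angular velocity $x_t$ must be inferred from a process $P_t$ on a Stiefel manifold. The likelihood involves the integral of $x$ against the anti-development of $P$. When $P$ is sampled with period $\delta$, each increment of the anti-development is replaced by a function $\operatorname{Int}$ of two consecutive samples. Boulanger, Said, Le Bihan and Manton [1, Theorem 1] prove that the resulting sum converges in mean square if $\operatorname{Int}$ is $C^2$ and, on the diagonal, vanishes, has the correct differential and has zero Hessian. These conditions are only sufficient. They also exclude digital sensors, since rounding makes $\operatorname{Int}$ discontinuous.

Approximation of stochastic line integrals by smooth interpolation goes back to Darling [2] and Émery [3], and Lackman [4] gives a recent account in terms of smooth cochains. Said and Manton reduce filtering on a manifold to a classical problem [5] and prove convergence of a particle filter [6]. In Euclidean space, errors of particular schemes are known precisely [7]–[9], and lower bounds caused by sampling originate with Clark and Cameron [10]. The closest two-sided estimate is that of Dolgopyat and Sarig [11, Ch. 2], for the variance of sums of bounded functions of consecutive states of a Markov chain. It requires uniform ellipticity, which fails as $\delta\to0$. To our knowledge, no characterization of the convergent interpolation functions has been given.

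We show that the mean square error is comparable to $\delta+D_\delta$, where $D_\delta$ is an explicit quadratic form in the difference between $\operatorname{Int}$ and a reference function. The constants do not depend on $\operatorname{Int}$, which need only be square integrable and may vary with $\delta$. The signal is linear Gaussian with nondegenerate noise, and $P_0$ has a density bounded above and below. The main step is to show that second moments of additive functionals are stable under a change of drift, uniformly in $\delta$. We use the martingale decomposition of Gordin [12]. The roles of the $H^{-1}$ norm and of time reversal are familiar from Kipnis and Varadhan [13] and Lyons and Zheng [14].

Section II introduces the geometry and the form $D_\delta$. Section III describes the filtering model. Section IV proves the error estimate and applies it to smooth and to antisymmetric functions. Section V extends it to the posterior law, uniformly in the horizon for a stable stationary model. Section VI treats quantized observations.

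## II. Geometry of the observation manifold

Let $M=V_{n,k}=\{p\in\mathbb R^{n\times k}:p^Tp=I_k\}$, restricted to $SO(n)$ when $k=n$. Let $\mathfrak g=\mathfrak{so}(n)$, with $\langle\sigma,\varsigma\rangle=\frac12\operatorname{tr}\sigma^T\varsigma$. The map $\chi_p\sigma=\sigma p$ sends $\mathfrak g$ onto $T_pM$. Its kernel is the vertical space, and the metric of $M$ makes it an isometry on the orthogonal complement, the horizontal space. Its adjoint is the restricted inverse of [1]:
$$\omega_pv=vp^T-pv^T-\tfrac12\,p(p^Tv-v^Tp)p^T .$$
Thus $H_p=\omega_p\chi_p$ is the horizontal projector. The geodesics from $p$ are the curves $\gamma(t)=e^{t\sigma}p$ with $\sigma$ horizontal, and $\omega_\gamma\dot\gamma=\sigma$ along them.

The formula for $\omega_pv$ makes sense for every $n\times k$ matrix $v$. Define the *linear interpolation*
$$J(p,q)=\tfrac12(\omega_p+\omega_q)(q-p).\tag{1}$$
It satisfies $J(q,p)=-J(p,q)$, and on $SO(n)$ it is the function $\frac12(qp^T-pq^T)$ of [1]. Since (1) is the trapezoidal rule for the integral of $\omega$,
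$$J(p,\exp_pv)=\omega_pv+O(|v|^3).\tag{2}$$

Before Section VI, less structure is needed. We let $M$ be any closed connected Riemannian manifold of dimension $d$, and $\mathfrak g$ any Euclidean space. The linear maps $\chi_p:\mathfrak g\to T_pM$ are smooth in $p$ and not all zero, $\omega_p=\chi_p^*$, and $H_p=\omega_p\chi_p$. We fix a smooth $J:M^2\to\mathfrak g$ satisfying (2), for example $\omega_p\exp_p^{-1}q$ times a cutoff.

Write $|pq|$ for the distance, $\mu$ for the normalized volume, and $h_t$ for the kernel of $e^{t\Delta/2}$ with respect to $\mu$. We use the standard bounds [15]
$$c\,t^{-d/2}e^{-C|pq|^2/t}\le h_t(p,q)\le C_h\,t^{-d/2},\qquad 0<t\le2.\tag{3}$$
Put $K=e^{\delta\Delta/2}$. Let $\|\cdot\|$ be the norm of $L^2(\mu;\mathfrak g)$, and set
$$\|s\|_{-1}^2=\langle s,(1-\Delta)^{-1}s\rangle,\qquad \|r\|_\delta^2=\iint|r|^2h_\delta\,d\mu\,d\mu,\qquad \partial u(p,q)=u(q)-u(p).$$

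For $r\in L^2(\mu\otimes\mu;\mathfrak g)$, define
$$f(p)=\int r(p,q)h_\delta(p,q)\,\mu(dq),\qquad g(q)=\int r(p,q)h_\delta(p,q)\,\mu(dp),$$
$$s=\tfrac12(1+K)^{-1}(f+g),\qquad u=\tfrac12(1-K)^{-1}(g-f).$$
The last inverse is taken on functions of mean zero. Then
$$r(p,q)=r^\circ(p,q)+s(p)+s(q)+\partial u(p,q),\tag{4}$$
where the integral of $r^\circ h_\delta$ in either variable is zero. Define
$$\boxed{D_\delta(r)=\frac{\|r^\circ\|_\delta^2+\|s\|^2}{\delta}+\frac{\|s\|_{-1}^2}{\delta^2}+\|u\|^2.}\tag{5}$$
Its square root is a seminorm. Along a sampled path, $r^\circ$ accumulates as noise, $s$ accumulates as a bias which the path averages in space, and $\partial u$ telescopes.

## III. Filtering from observations on the manifold

### A. Observation model

The signal solves
$$dx_t=Fx_t\,dt+\sigma_b\,db_t,$$
where $F$ is a linear map, $\sigma_b>0$, and $b$ is a standard Brownian motion in $\mathfrak g$. The initial value is independent of $b$ and Gaussian, with a possibly singular covariance $\Sigma$.

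The point $P_0$ is independent of $x$. Given $x$, the observation $P$ is the diffusion with generator $\frac12\Delta+\chi x_t$. Itô's formula reads
$$d\phi(P_t)=\langle\nabla\phi,\ \chi_{P_t}x_t\,dt+dB_t\rangle+\tfrac12\Delta\phi\,dt,$$
where $dB_t$ is a standard Brownian increment in $T_{P_t}M$.

On $V_{n,k}$ this is the model $dP_t=(x_tdt+\circ dw_t)P_t$ of [1], with time scaled so that $w$ has unit variance. This is seen by computing the generator at $p$ in an orthonormal basis of horizontal and vertical elements.

Except in Lemma 2, we assume:

**(A)** $P_0$ has a density with respect to $\mu$ lying between two positive constants.

Fix $T>0$ and let $\delta=T/N\le1$. An index $j$ on a process refers to the time $t_j=j\delta$. Positive constants $c,C$ may depend on the model, $J$, $T$ and the bounds in (A), but never on $\delta$ or on the interpolation function. The symbol $\asymp$ denotes inequalities in both directions with such constants.

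### B. The anti-development and the likelihood

The anti-development is given by $dz_t=H_{P_t}x_t\,dt+\omega_{P_t}dB_t$. On $V_{n,k}$ it agrees with the Stratonovich definition of [1]. Indeed, $H_{e^{t\sigma}p}\sigma$ is constant in $t$ when $\sigma$ is horizontal or vertical at $p$, so there is no Itô correction.

The likelihood of a signal path $y$ is
$$L(y)=\exp\Big(S(y)-\frac12\int_0^T\langle y_t,H_{P_t}y_t\rangle dt\Big),\qquad S(y)=\int_0^T\langle y_t,dz_t\rangle .$$
By Girsanov's theorem, the law $\mathbb P$ of $(x,P)$ on $[0,T]$ is equivalent to a law $\mathbb Q$ under which $P$ is a Brownian motion independent of $x$, and $d\mathbb P/d\mathbb Q=L(x)$. The posterior law $\pi$ of the signal path has density proportional to $L$ with respect to its prior law.

### C. Effect of the drift between two samples

Put $X=\sup_{t\le T}|x_t|$. The letter $\Lambda$ denotes a quantity of the form $C\exp(CX+C\delta X^2)$, which may change from line to line.

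**Lemma 1.** *Given $x$, the chain $(P_j)$ has transition densities $\ell_j(p,q)h_\delta(p,q)$ with*
$$\Lambda^{-1}\le\ell_j\le\Lambda,\qquad \int(\ell_j(p,q)-1)^2h_\delta(p,q)\,\mu(dq)\le\Lambda\delta .$$
*The conditional density of each $P_j$ lies between $\Lambda^{-1}$ and $\Lambda$.*

*Proof.* Write $\beta_t=\chi x_t$, and choose $a=CX$ so that $|\beta|\le a/3$. We build barriers from the logarithmic quantity in Hamilton's gradient estimate [16]. Fix $q$ and set
$$\varphi=\log h_t(\cdot,q),\quad \Psi=d+\log(C_ht^{-d/2})-\varphi+a^2t,\quad \Gamma=\sqrt{t\Psi},\quad\kappa=\sqrt{t/\Psi}.$$
By (3), we have $\Psi\ge d$, $a\kappa\le1$ and $0\le\Gamma\le C+at$.

Let $G=|\nabla\varphi|$ and $\mathcal L=\partial_t-\frac12\Delta-\nabla\varphi\cdot\nabla$. Then $\mathcal L\Psi=-d/(2t)+G^2/2+a^2$. Concavity of the square root and $\Psi\ge d$ give
$$\mathcal L\Gamma\ge\frac1{2\kappa}+\frac\kappa2\mathcal L\Psi\ge\frac1{4\kappa}+\frac{\kappa G^2}4,\qquad\text{while}\qquad\nabla\Gamma=-\frac\kappa2\nabla\varphi .$$
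For $w_\pm=h_t(\cdot,q)e^{\pm a\Gamma}$,
$$\frac{(\partial_t-\frac12\Delta-\beta\cdot\nabla)w_\pm}{w_\pm}=\pm a\mathcal L\Gamma-\frac{a^2\kappa^2G^2}{8}-\Big(1\mp\frac{a\kappa}2\Big)\beta\cdot\nabla\varphi .$$
With the upper sign this is at least $a(\frac1{4\kappa}+\frac{\kappa G^2}8-\frac G3)\ge0$. With the lower sign it is at most $-aG/2+aG/2=0$.

Hence, for $0<\eta\le1$, the process $w_+(t_{j+1}+\eta-t,P_t)$ is a supermartingale on $[t_j,t_{j+1}]$, and its analogue with $w_-$ is a submartingale. Since $w_-\le h\le w_+$,
$$w_-(\delta+\eta,p)\le\mathbb E[h_\eta(P_{j+1},q)\mid P_j=p,\ x]\le w_+(\delta+\eta,p).$$
Integrate against a nonnegative continuous function of $q$ and let $\eta\to0$. This gives $|\log\ell_j|\le Ca+a^2\delta$.

Next, $\ell_j$ is a conditional expectation of the Girsanov density over one period, whose second moment is at most $e^{a^2\delta}$. Thus $\int(\ell_j-1)^2h_\delta\,d\mu\le e^{a^2\delta}-1\le\Lambda\delta$.

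Finally, a nonnegative solution of $(\partial_t+\frac12\Delta+\beta_t\cdot\nabla)\phi=0$ satisfies $\frac d{dt}\int\phi\,d\mu=\int\phi\operatorname{div}\beta_t\,d\mu$. Its integral therefore changes by a factor between $e^{-CX}$ and $e^{CX}$. Together with (A), this proves the last assertion. ∎

## IV. Interpolation function

An interpolation function is any Borel map $\operatorname{Int}:M^2\to\mathfrak g$ in $L^2(\mu\otimes\mu)$. It may depend on $\delta$. Put
$$\tilde S(y)=\sum_{j=0}^{N-1}\langle y_j,\operatorname{Int}(P_j,P_{j+1})\rangle,\qquad \mathcal E_\delta=\mathbb E|\tilde S(x)-S(x)|^2 .$$
Let $x'$ be a copy of $x-\mathbb Ex$ independent of $(x,P)$. The error $\mathcal E'_\delta=\mathbb E|\tilde S(x')-S(x')|^2$ will be needed for the filter.

**Theorem 1.** *In the model of Section III, assume (A). There are $c,C,\delta_0>0$ such that, for every $\delta=T/N\le\delta_0$ and every interpolation function,*
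$$c\big(\delta+D_\delta(\operatorname{Int}-J)\big)\le\mathcal E_\delta\le C\big(\delta+D_\delta(\operatorname{Int}-J)\big).$$
*The same bounds hold for $\mathcal E'_\delta$. In particular, the Riemann sums converge in mean square if and only if $D_\delta(\operatorname{Int}-J)\to0$. They attain the least possible order of error, $\delta$, if and only if $D_\delta(\operatorname{Int}-J)=O(\delta)$.*

Some assumption on $P_0$ is needed. If $P_0=p_0$ is fixed, changing $\operatorname{Int}(p_0,\cdot)$ changes the error but not $D_\delta$.

We first record the argument of [1] in the form we need. Derivatives of $\operatorname{Int}$ are taken in the second variable.

**Lemma 2.** *Let $P_0$ have any law. Let $\operatorname{Int}\in C^2(M^2)$ be independent of $\delta$, with*
$$\operatorname{Int}(p,p)=0,\qquad\nabla\operatorname{Int}(p,p)=\omega_p,\qquad\Delta\operatorname{Int}(p,p)=0\qquad(p\in M).\tag{6}$$
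*Then $\mathcal E_\delta$ and $\mathcal E'_\delta$ tend to zero. They are $O(\delta^\alpha)$ if the second derivatives are $\alpha$-Hölder, $0<\alpha\le1$. Here the implied constant depends on $\operatorname{Int}$.*

*Proof.* Let $y=x$ or $x'$, and let $\underline t$ be the last sampling time before $t$. Itô's formula gives
$$\tilde S(y)-S(y)=\int_0^T\langle G_t,\chi_{P_t}x_tdt+dB_t\rangle+\frac12\int_0^T\langle y_{\underline t},\Delta\operatorname{Int}(P_{\underline t},P_t)\rangle dt,$$
where $G_t=\nabla\operatorname{Int}(P_{\underline t},P_t)^*y_{\underline t}-\chi_{P_t}y_t$. Both $|P_{\underline t}P_t|$ and $|y_t-y_{\underline t}|$ are $O(\sqrt\delta)$ in every $L^m$. By (6), so is $G_t$, and the first integral has second moment $O(\delta)$. In the second, $\Delta\operatorname{Int}$ is bounded by its modulus of continuity evaluated at $|P_{\underline t}P_t|$. Both claims follow. ∎

*Proof of Theorem 1.* Put $r=\operatorname{Int}-J$, $r_j=r(P_j,P_{j+1})$ and $D=D_\delta(r)$. For $y=x$ or $x'$, let $Y=\sum_{j<N}\langle y_j,r_j\rangle$. Steps 1–4 prove $\mathbb EY^2\asymp D$. Write $\mathbb E_0$ for expectation when $P$ is a Brownian motion with initial law $\mu$.

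*Step 1: removing the drift.* We claim that every sum $U=\sum_{j<N}\phi_j(P_j,P_{j+1})$ of square integrable real functions satisfies
$$\Lambda^{-1}\mathbb E_0U^2\le\mathbb E[U^2\mid x]\le\Lambda\,\mathbb E_0U^2.\tag{7}$$
Denote the two expectations, in either order, by $\mathbb E_1$ and $\mathbb E_2$. The bounds of Lemma 1 hold in both orders, because
$$\int(\ell_j^{-1}-1)^2\ell_jh_\delta\,d\mu\le\Lambda\int(\ell_j-1)^2h_\delta\,d\mu .$$
Set $a_N=0$ and
$$a_j(p)=\mathbb E_1\Big[\sum_{i\ge j}\phi_i(P_i,P_{i+1})\Bigm|P_j=p\Big],\qquad\psi_j=\phi_j(P_j,P_{j+1})+a_{j+1}(P_{j+1})-a_j(P_j).$$
Then $U=a_0(P_0)+\sum\psi_j$. Under the first law the $\psi_j$ are martingale differences, so
$$\mathbb E_1U^2=\mathbb E_1a_0(P_0)^2+\sum\mathbb E_1\psi_j^2 .$$
Let $m_j=\mathbb E_2[\psi_j\mid P_j]$. Since $\mathbb E_1[\psi_j\mid P_j]=0$, the Cauchy–Schwarz inequality and Lemma 1 give $m_j^2\le\Lambda\delta\,\mathbb E_1[\psi_j^2\mid P_j]$. Under the second law the $\psi_j-m_j$ are martingale differences. Hence
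$$\mathbb E_2U^2\le3\mathbb E_2a_0(P_0)^2+3\sum\mathbb E_2\psi_j^2+3N\sum\mathbb E_2m_j^2 .$$
Each term involves at most two consecutive samples, whose two laws are comparable within a factor $\Lambda$. As $N\delta=T$, the right side is at most $\Lambda\mathbb E_1U^2$. This proves (7).

*Step 2: averaging over the signal.* For a fixed path $y$ put $Q(y)=\mathbb E_0Y^2$. By (7),
$$\mathbb E[\Lambda^{-1}Q(y)]\le\mathbb EY^2\le\mathbb E[\Lambda Q(y)].$$
The form $Q$ is nonnegative, so $Q(y)$ is a sum of squares of Gaussian variables. Minkowski's inequality gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. Fernique's theorem gives $\mathbb E\Lambda^2\le C$ for small $\delta$. Thus $\mathbb E[\Lambda Q]\le C\mathbb EQ$. Also $(\mathbb EQ)^2\le\mathbb E[\Lambda Q]\,\mathbb E[\Lambda^{-1}Q]$. Consequently $\mathbb EY^2\asymp\mathbb EQ(y)$.

*Step 3: removing the weights.* Put
$$R_m=\sum_{j=m}^{N-1}r_j,\qquad\hat R_m=\sum_{j=m}^{N-1}e^{F^*(t_j-t_m)}r_j .$$
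Then $Y=\langle y_0,\hat R_0\rangle+\sum_{m=1}^{N-1}\langle y_m-e^{F\delta}y_{m-1},\hat R_m\rangle$. The innovations $y_m-e^{F\delta}y_{m-1}$ are independent and centered, with covariance between $c\delta I$ and $C\delta I$. Summation by parts gives
$$R_m=\hat R_m+(I-e^{F^*\delta})\sum_{j>m}\hat R_j,\qquad \hat R_m=R_m+(e^{F^*\delta}-I)\sum_{j>m}e^{F^*(t_{j-1}-t_m)}R_j .$$
The coefficients of both sums are $O(\delta)$. Therefore
$$\sum_{m\ge1}|\hat R_m|^2\asymp\sum_{m\ge1}|R_m|^2,\qquad|\hat R_0|^2\le C|R_0|^2+C\delta\sum_{m\ge1}|R_m|^2 .$$
Let $v(m)=\mathbb E_0|\sum_{j<m}r_j|^2$. Integrating first over $y$ and using stationarity, we obtain
$$c\,\delta\sum_{m=1}^{N-1}v(m)\le\mathbb EQ(y)\le C\max_{m\le N}v(m).\tag{8}$$

*Step 4: the unweighted sums.* Insert (4) into $v(m)$. By the Markov property in both time directions, $r^\circ(P_j,P_{j+1})$ is orthogonal to all functions of $(P_i)_{i\le j}$ and to all functions of $(P_i)_{i>j}$. The sum of the $s$ terms is even under time reversal and the sum of the $u$ terms is odd, so these two sums are also orthogonal. Hence
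$$v(m)=m\|r^\circ\|_\delta^2+\sum_{i,j=0}^mc_ic_j\langle s,K^{|i-j|}s\rangle+2\langle u,(1-K^m)u\rangle,$$
where $c_0=c_m=1$ and the other $c_i$ equal $2$.

On the eigenspace of $-\Delta$ with eigenvalue $\lambda$, the multiplier in the middle term is comparable to $m\sum_{l=0}^me^{-l\lambda\delta/2}$. This quantity increases with $m$. For $N/2\le m\le N$ it is comparable to
$$\frac1\delta\min\Big(\frac1\delta,\ 1+\frac1{\lambda\delta}\Big)\asymp\frac1\delta+\frac1{\delta^2(1+\lambda)} .$$
The last term of $v(m)$ is at most $2\|u\|^2$. For $m\ge N/2$ it is at least $c\|u\|^2$, by the spectral gap. Thus $v(m)\le CD$ for all $m\le N$, and $v(m)\ge cD$ for $N/2\le m\le N$. By (8) and Step 2, $\mathbb EY^2\asymp D$.

Lemma 2, applied to $J$ with $\alpha=1$, now gives
$$cD-C\delta\le\mathcal E_\delta,\ \mathcal E'_\delta\le C(D+\delta).\tag{9}$$

*Step 5: the error is at least $c\delta$.* Define
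$$Z(\tau)=\int_\tau^Te^{F^*(t-\tau)}dz_t-\sum_{\tau\le t_j<T}e^{F^*(t_j-\tau)}\operatorname{Int}(P_j,P_{j+1}).\tag{10}$$
Under $\mathbb Q$, integration by parts gives
$$S(x)-\tilde S(x)=\langle x_0,Z(0)\rangle+\sigma_b\int_0^T\langle Z(\tau),db_\tau\rangle .$$
Given $P$, this variable is Gaussian with variance
$$W=|\Sigma^{1/2}Z(0)|^2+\sigma_b^2\int_0^T|Z(\tau)|^2d\tau.\tag{11}$$
The same computation for $x'$ under $\mathbb P$ gives $\mathcal E'_\delta=\mathbb EW$.

For $\tau\in(t_j,t_j+\delta/2)$, the interpolation function cancels from
$$\zeta(\tau)=Z(\tau)-e^{F^*\delta/2}Z(\tau+\delta/2)=\int_\tau^{\tau+\delta/2}e^{F^*(t-\tau)}dz_t .$$
It follows that
$$W\ge c\,\Theta,\qquad\Theta=\sum_{j<N}\int_{t_j}^{t_j+\delta/2}|\zeta(\tau)|^2d\tau.\tag{12}$$
Under $\mathbb Q$, the process $z$ is a martingale with bracket $\int H_{P_t}dt$. Since $\chi\not\equiv0$, (A) gives $\mathbb E_{\mathbb Q}\operatorname{tr}H_{P_t}\ge c$. Hence $\mathbb E_{\mathbb Q}\Theta\ge c\delta$, while the Burkholder inequality gives $\mathbb E_{\mathbb Q}\Theta^2\le C\delta^2$.

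By the Paley–Zygmund inequality, $\mathbb Q(W\ge c\delta)\ge c$. Conditional Gaussianity then gives $\mathbb Q(|S(x)-\tilde S(x)|^2\ge c\delta)\ge c$. Since $\mathbb Q\ll\mathbb P$ and neither law depends on $\delta$, the $\mathbb P$-probabilities of these two events are also bounded below. Thus $\mathcal E_\delta,\mathcal E'_\delta\ge c\delta$. Together with (9), this proves the theorem. ∎

For smooth functions, the criterion shows exactly how far the hypotheses of [1] can be weakened: only the trace of the Hessian matters.

**Proposition 1.** *Assume (A), and let $\operatorname{Int}\in C^2(M^2)$ be independent of $\delta$. Then $\mathcal E_\delta\to0$ if and only if (6) holds. Each rate $\delta^\alpha$ in Lemma 2 is attained. Moreover, some $C^2$ function satisfying (6), with zero Hessian on the diagonal, has an error which is not $O(\delta^\alpha)$ for any $\alpha>0$.*

*Proof.* Sufficiency is Lemma 2. Conversely, suppose $D_\delta(r)\to0$, where $r=\operatorname{Int}-J$. By (4), $\|r\|_\delta\to0$, so $r$ vanishes on the diagonal. Dynkin's formula shows that $f/\delta$ and $g/\delta$ converge uniformly to $\frac12\Delta_2r(p,p)$ and $\frac12\Delta_1r(p,p)$, where the subscript indicates the variable. Hence
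$$\|\partial u\|_\delta^2=2\langle u,(1-K)u\rangle=\langle u,g-f\rangle=o(\delta),$$
and (4) gives $\|r\|_\delta^2=o(\delta)$.

Dynkin's formula for $|r|^2$ gives $\delta^{-1}\|r\|_\delta^2\to\int|\nabla r(p,p)|^2d\mu$. So the differential of $r$ vanishes on the diagonal. Its Hessian there annihilates the directions $(v,v)$, whence $\Delta_1r=\Delta_2r$ on the diagonal. Finally, $\|f+g\|_{-1}\le4\|s\|_{-1}=o(\delta)$ forces this common value to be zero. This proves (6).

For the examples, embed $M$ in a Euclidean space, fix a unit vector $\sigma\in\mathfrak g$, and set $r_\alpha(p,q)=|p-q|^{2+\alpha}\sigma$. For every $r$,
$$D_\delta(r)\ge\delta^{-2}\Big|\int s\,d\mu\Big|^2=\frac1{4\delta^2}\Big|\iint rh_\delta\,d\mu\,d\mu\Big|^2 .$$
By (3), $D_\delta(r_\alpha)\ge c\delta^\alpha$, so $J+r_\alpha$ attains that rate. The series $r=\sum_{m\ge1}m^{-2}r_{1/m}$ converges in $C^2$ and vanishes to second order on the diagonal. The same inequality gives $D_\delta(r)\ge c_m\delta^{1/m}$ for every $m$. ∎

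In particular, the linear rate asserted at the end of the proof of [1, Theorem 1] needs more than the hypotheses of that theorem. In the other direction, antisymmetry can replace smoothness.

**Proposition 2.** *If $r(q,p)=-r(p,q)$, then for every $U\in L^2(\mu;\mathfrak g)$,*
$$D_\delta(r)\le C\big(\delta^{-1}\|r-\partial U\|_\delta^2+\|U\|^2\big).$$

*Proof.* For antisymmetric $r$ we have $g=-f$, so $s=0$. Orthogonality and the spectral gap give
$$\|r\|_\delta^2=\|r^\circ\|_\delta^2+2\langle u,(1-K)u\rangle\ge c\,\delta D_\delta(r).$$
Apply this to $r-\partial U$, and use $D_\delta(\partial U)\le\|U\|^2$. ∎

Thus, on $V_{n,k}$ and under (A), every antisymmetric Borel function with $|\operatorname{Int}-J|\le C|pq|^2$ attains the optimal order $\delta$, however discontinuous it is off the diagonal.

## V. Practical solution to the filtering problem

### A. The approximate posterior law

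Write $H_j=H_{P_j}$, and let $\tilde\pi$ be the posterior law obtained from the likelihood
$$\tilde L(y)=\exp\Big(\tilde S(y)-\frac\delta2\sum_{j<N}\langle y_j,H_jy_j\rangle\Big).$$
Both $\log L$ and $\log\tilde L$ are quadratic in $y$. Hence $\pi$ and $\tilde\pi$ are Gaussian, as in the conditionally Gaussian theory of Liptser and Shiryaev [17]. No particles are needed to compute the filter. A predicted mean $m$ and covariance $V$ are updated by
$$V^+=(I+\delta VH_j)^{-1}V,\qquad m^+=m+V^+\big(\operatorname{Int}(P_j,P_{j+1})-\delta H_jm\big),$$
and are then propagated by the signal equation.

### B. Accuracy of the solution

**Theorem 2.** *Let $\operatorname{Int}$ be any interpolation function and $D=D_\delta(\operatorname{Int}-J)$. The following hold for $\delta$ below a threshold independent of $\operatorname{Int}$.*

*(i) Under (A), the relative entropy satisfies $\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)\asymp\delta+D$.*

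*(ii) Suppose that the eigenvalues of $F$ have negative real parts, $x$ is stationary, $P_0$ has law $\mu$, and the fields $p\mapsto\chi_p\sigma$ are divergence free, as they are on $V_{n,k}$. Then, for integer $1/\delta$ and integer $T\ge2$,*
$$\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)\asymp T(\delta+D),$$
*with constants and threshold independent of $T$.*

*Proof.* In both cases $\|e^{Ft}\|\le Ce^{-\gamma t}$ on $[0,T]$ for some $\gamma>0$. Constants may depend on $T$ only in case (i).

*Step 1: reduction to $W$.* Let $\mathfrak h$ be the space of $\mathfrak g$-valued functions on $[0,T]$ that are square integrable for Lebesgue measure plus a unit mass at $0$. Write $x_t=\mathbb Ex_t+\Phi_t\xi$, where $\xi$ is a standard Gaussian white noise on $\mathfrak h$ and
$$\Phi_t\xi=e^{Ft}\Sigma^{1/2}\xi(0)+\sigma_b\int_0^te^{F(t-\tau)}\xi(\tau)\,d\tau .$$
Define the nonnegative trace class operators
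$$A=\int_0^T\Phi_t^*H_{P_t}\Phi_t\,dt,\qquad\tilde A=\delta\sum_{j<N}\Phi_j^*H_j\Phi_j .$$
Their kernels are bounded by $Ce^{-\gamma|\tau-\tau'|}$, so their operator norms are at most $C$.

Under $\pi$ and $\tilde\pi$, the noise $\xi$ has covariances $(1+A)^{-1}$ and $(1+\tilde A)^{-1}$. Its respective means satisfy
$$(1+A)\hat\xi=\int_0^T\Phi_t^*(dz_t-H_{P_t}\mathbb Ex_t\,dt),\qquad(1+\tilde A)\tilde\xi=\sum_{j<N}\Phi_j^*\big(\operatorname{Int}(P_j,P_{j+1})-\delta H_j\mathbb Ex_j\big).$$
Since $\mathbb E[x_t\mid P]=\mathbb Ex_t+\Phi_t\hat\xi$, subtraction gives $(1+\tilde A)(\hat\xi-\tilde\xi)=\eta_1+\mathbb E[\eta_2\mid P]$, where
$$\eta_1=\int_0^T\Phi_t^*dz_t-\sum_{j<N}\Phi_j^*\operatorname{Int}(P_j,P_{j+1}),\qquad\eta_2=\delta\sum_{j<N}\Phi_j^*H_jx_j-\int_0^T\Phi_t^*H_{P_t}x_t\,dt .$$
By (10) and (11), $\|\eta_1\|_{\mathfrak h}^2=W$.

The density ratio of the two posteriors depends on $\xi$ only through $x$, so relative entropy can be computed on $\xi$. The Gaussian formula gives
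$$2\,\mathrm{KL}(\pi\|\tilde\pi)=\big\|(1+\tilde A)^{-1/2}(\eta_1+\mathbb E[\eta_2\mid P])\big\|_{\mathfrak h}^2+\sum_i\big(\theta_i-\log(1+\theta_i)\big).$$
Here the $\theta_i$ are the eigenvalues of $(1+A)^{-1/2}(\tilde A-A)(1+A)^{-1/2}$. Since $1+\theta_i\ge c$, the last sum lies between $0$ and $C\|\tilde A-A\|_{\rm HS}^2$.

For any Itô process $Y$,
$$\int_{t_j}^{t_{j+1}}(Y_t-Y_{t_j})\,dt=\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\,dY_t .$$
Apply this to $e^{F^*(t-\tau)}H_{P_t}x_t$ for $t\ge\tau$, and to $e^{F^*(t-\tau)}H_{P_t}e^{F(t-\tau')}$ for $t\ge\max(\tau,\tau')$. The first incomplete period is bounded directly. The processes $H_{P_t}x_t$ and $H_{P_t}$ are bounded in $L^2$, as are their drift and diffusion coefficients.

Minkowski's inequality and the Itô isometry show that $\eta_2(\tau)$ has $L^2$ norm at most $C\delta$. Likewise, the kernel of $\tilde A-A$ at $(\tau,\tau')$ has $L^2$ norm at most $C\delta e^{-\gamma|\tau-\tau'|}$. Therefore
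$$c\,\mathbb EW-CT\delta^2\le\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)\le C\,\mathbb EW+CT\delta^2.\tag{13}$$
Since $\mathbb EW=\mathcal E'_\delta$, Theorem 1 proves (i).

*Step 2: uniformity in $T$.* In case (ii), $P_t$ has law $\mu$ given $x$, so $(x,P)$ is stationary. Also $\Sigma$ is invertible. For a sampling time $a\le T-1$, let $Z_a$ be given by (10) with $a+1$ in place of $T$. Theorem 1 with horizon $1$ and stationarity give
$$\mathbb E|Z_a(a)|^2+\int_a^{a+1}\mathbb E|Z_a(\tau)|^2d\tau\asymp\delta+D.\tag{14}$$
Moreover,
$$Z(\tau)=Z_a(\tau)+e^{F^*(a+1-\tau)}Z(a+1),\qquad a\le\tau\le a+1.\tag{15}$$
Iterating (15) over integers $a$ and summing a geometric series gives $\mathbb E|Z(a)|^2\le C(\delta+D)$ at each integer. Then (14) and (15) give $\mathbb EW\le CT(\delta+D)$.

Conversely, use (15) to bound the left side of (14) in terms of $Z$. Multiply by $\delta$ and sum over all sampling times $a\le T-1$:
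$$c(T-1)(\delta+D)\le\delta\sum_{j=0}^N\mathbb E|Z(t_j)|^2+\int_0^T\mathbb E|Z(\tau)|^2d\tau .$$
For $\tau\in(t_{j-1},t_j]$, the difference $Z(\tau)-e^{F^*(t_j-\tau)}Z(t_j)$ does not involve $\operatorname{Int}$ and has second moment at most $C\delta$. The right side is therefore at most $C(\mathbb EW+T\delta)$.

Finally, the martingale part of $\zeta(\tau)$ has second moment at least $c\delta$, and its drift part has second moment $O(\delta^2)$. So (12) gives $\mathbb EW\ge cT\delta$. Hence $\mathbb EW\asymp T(\delta+D)$, and (13) proves (ii). ∎

## VI. Special case of quantized observations on $V_{n,k}$

### A. Regular quantizers

Let $M=V_{n,k}$ with $n\ge3$, and let $J$ be given by (1). A quantizer of resolution $\varepsilon$ is a finite Borel partition $(M_i)$ with centers $o_i\in M$ such that $|po_i|\le\varepsilon$ for $p\in M_i$. Write $\hat p=o_i$ for $p\in M_i$.

Let $\varrho(p)$ be the minimum of $\varepsilon$ and the third smallest of the numbers $\operatorname{dist}(p,M_i)$. This function is 1-Lipschitz. Call the quantizer *$C_0$-regular* if
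$$\mu(\varrho<\eta)\le C_0(\eta/\varepsilon)^2,\qquad0<\eta\le\varepsilon.\tag{16}$$
This says quantitatively that three cells meet only in codimension two.

For small $\varepsilon$, rounding to the nearest point of a maximal $\varepsilon$-separated set is regular, with $C_0$ depending only on $M$. Indeed, if $\varrho(p)<\eta\le c\varepsilon$, the distances $d_1,d_2,d_3$ from $p$ to some three centers lie in $[\varepsilon/3,2\varepsilon]$ and differ by at most $2\eta$. Their gradients are uniformly separated unit vectors, so they span a triangle of area at least $c$. Near such points, $(d_1-d_2,d_1-d_3)$ is thus a uniform submersion with second derivatives $O(1/\varepsilon)$. Each of the $O(\varepsilon^{-d})$ neighboring triples contributes measure $O(\eta^2\varepsilon^{d-2})$, which gives (16).

### B. Error of the linear interpolation

**Theorem 3.** *Let $n\ge3$, assume (A), and fix $C_0$. For all sufficiently small $\delta$ and $\varepsilon$, and every $C_0$-regular quantizer of resolution $\varepsilon$, the function $\operatorname{Int}(p,q)=J(\hat p,\hat q)$ satisfies*
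$$\mathcal E_\delta\asymp\delta+\varepsilon^2\log\Big(2+\frac{\varepsilon^2}\delta\Big).$$
*The constants and thresholds depend on the quantizer only through $C_0$.*

*Proof.* Put $r=\operatorname{Int}-J$. Integrating (16) gives
$$\int\frac{d\mu}\varrho\le\frac C\varepsilon,\qquad\int\log^2\frac\varepsilon\varrho\,d\mu\le C,\qquad\int\min\Big(\frac1\delta,\frac1{\varrho^2}\Big)d\mu\le\frac C{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2}\delta\Big).\tag{17}$$

*Upper bound.* Set $\Omega(o,p,q)=J(o,p)+J(p,q)+J(q,o)$. This smooth function vanishes when two arguments coincide, so $|\Omega(o,p,q)|\le C|op|\,|pq|$. The functions
$$u_i(p)=J(o_i,\hat p)-J(o_i,p)=J(p,\hat p)-\Omega(o_i,p,\hat p)$$
satisfy $|u_i|\le C\varepsilon$ and
$$r(p,q)-\partial u_i(p,q)=\Omega(o_i,\hat p,\hat q)-\Omega(o_i,p,q).$$

On the set $\{\varrho>0\}$, which has full measure, normalize the weights $(\varrho(p)-\operatorname{dist}(p,M_i))_+$ to obtain a partition of unity $\lambda_i(p)$. These weights are 2-Lipschitz, at most two are nonzero at each point, and their sum is at least $\varrho(p)$. Hence
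$$\sum_i|\lambda_i(q)-\lambda_i(p)|\le C\min\big(1,|pq|/\varrho(p)\big).$$
Let $U=\sum\lambda_iu_i$ and $r'=r-\partial U$. Then $|U|\le C\varepsilon$, and
$$r'(p,q)=\sum_i\lambda_i(p)\big[\Omega(o_i,\hat p,\hat q)-\Omega(o_i,p,q)\big]+\sum_i\big(\lambda_i(q)-\lambda_i(p)\big)\Omega(o_i,q,\hat q).$$
If $\lambda_i(p)>0$, then $|po_i|\le2\varepsilon$. If in addition $|pq|<\varrho(p)$, then two of $o_i,\hat p,\hat q$ coincide, so $\Omega(o_i,\hat p,\hat q)=0$. It follows that
$$|r'(p,q)|\le C\varepsilon^2\min\big(1,|pq|/\varrho(p)\big)+C\varepsilon|pq|.\tag{18}$$
Since $\int|pq|^2h_\delta(p,q)\mu(dq)\le C\delta$, (17) gives $\delta^{-1}\|r'\|_\delta^2\le C\varepsilon^2\log(2+\varepsilon^2/\delta)$. Proposition 2 and Theorem 1 give the upper bound.

*Lower bound.* The one-form $\langle\sigma,\omega\rangle$ is dual to the Killing field $p\mapsto\sigma p$. If all these forms were closed, all these fields would be parallel and would commute. This is impossible, because $\mathfrak{so}(n)$ acts faithfully and is not abelian. Fix $\sigma$ and a coordinate chart on which $d\langle\sigma,\omega\rangle(e_1,e_2)\ge c$, where $e_1,e_2$ are the first two coordinate vectors. Fix also a nonzero smooth function $\theta\ge0$ with compact support in the chart. Integrals below use Lebesgue measure in the chart.

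For $i=1,2$, let $v_i$ lie in the ball of radius $c_1\sqrt\delta$ about $\sqrt\delta e_i$, with $c_1$ small. For a function $\phi$ of two points, define its circulation
$$\square\phi(p)=\big\langle\sigma,\ \phi(p,p+v_1)+\phi(p+v_1,p+v_1+v_2)-\phi(p+v_2,p+v_1+v_2)-\phi(p,p+v_2)\big\rangle .$$
For a test function $\psi$ supported in $\operatorname{supp}\theta$, translation gives
$$\int\psi\,\square\phi=\int\big(\psi(p)-\psi(p-v_2)\big)\langle\sigma,\phi(p,p+v_1)\rangle dp-\int\big(\psi(p)-\psi(p-v_1)\big)\langle\sigma,\phi(p,p+v_2)\rangle dp.\tag{19}$$
We use three facts.

- Since $r$ is antisymmetric, $s=0$. As $\square\partial u=0$ for every $u$, we have $\square r=\square r'=\square r^\circ$ almost everywhere.
- By antisymmetry and (2), $J(p,p+v)$ differs from the integral of $\omega$ along the coordinate segment by $O(|v|^3)$. Stokes' theorem gives $c\delta\le\square J\le C\delta$.
- There is $C_1$ such that $\square\operatorname{Int}(p)=0$ whenever $\varrho(p)>C_1\sqrt\delta$. The four corners then lie in at most two cells, and the terms cancel by antisymmetry.

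Put $L_*=\log(\varepsilon/(C_1\sqrt\delta))$. If $L_*$ is below a fixed constant, then $\varepsilon^2\le C\delta$, and the bound $\mathcal E_\delta\ge c\delta$ suffices. Assume that $L_*$ is large. By (17)–(19), $|\int\theta\,\square r'|\le C\varepsilon\delta$. For small $\varepsilon$, this gives
$$\int\theta\,\square\operatorname{Int}=\int\theta\,\square J+\int\theta\,\square r'\ge c\delta .$$
Now take
$$\psi=\theta\,\log\frac{\varepsilon}{\max(\varrho,C_1\sqrt\delta)} .$$
By (17), $\int\psi\le C$ and $\int|\nabla\psi|^2\le CL_*/\varepsilon^2$. Also $\psi=L_*\theta$ wherever $\square\operatorname{Int}\ne0$. Therefore
$$\int\psi\,\square r^\circ=L_*\int\theta\,\square\operatorname{Int}-\int\psi\,\square J\ge c\delta L_*-C\delta\ge\tfrac c2\,\delta L_* .$$
Bound the left side by (19) and the Cauchy–Schwarz inequality. We obtain
$$\delta^2L_*^2\le C\,\frac{\delta L_*}{\varepsilon^2}\sum_{i=1,2}\int|r^\circ(p,p+v_i)|^2dp,$$
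where the integrals are over a fixed compact part of the chart. Average over $v_1$ and $v_2$. Their balls have volume comparable to $\delta^{d/2}$, and $h_\delta(p,p+v_i)\ge c\delta^{-d/2}$ by (3). The averaged integrals are thus at most $C\|r^\circ\|_\delta^2$, and
$$D_\delta(r)\ge\delta^{-1}\|r^\circ\|_\delta^2\ge c\,\varepsilon^2L_* .$$
Since $L_*\asymp\log(2+\varepsilon^2/\delta)$, Theorem 1 completes the proof. ∎

As $\delta\to0$, these quantized sums converge exactly when $\varepsilon^2\log(1/\delta)\to0$. The cells may therefore be far larger than a typical increment $\sqrt\delta$. At a fixed small resolution, the choice $\delta\asymp\varepsilon^2$ gives the best order of error, $\varepsilon^2$, and ever faster sampling makes the error diverge logarithmically.

Rounding has been studied for volatility estimation in one dimension [18]. The logarithm found here can be interpreted as the winding of the path around the sets where three cells meet. Related effects of Brownian windings around many points are studied by Sauzedde [19].

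## VII. Conclusion

For a linear Gaussian signal with nondegenerate noise, and under (A), the quadratic form (5) gives the order of the mean square error of every square integrable interpolation function. It also gives the order of the expected relative entropy of the resulting posterior law. It turns the sufficient conditions of [1] into a characterization, and it determines the cost of rounding the samples in the linear interpolation on $V_{n,k}$, $n\ge3$. The estimates hold up to constant factors and for equally spaced samples. Whether another use of the same quantized samples can remove the logarithm in Theorem 3 for all $\delta\ll\varepsilon^2$ is not addressed here.
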